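\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\diam}{diam}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathbb{N}}

\title{Quantization of Universal Glivenko-Cantelli\\
Classes of Radial Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $d_1\le d_2\le\cdots$ be separable measurable pseudometrics on a
standard measurable space $X$, let $d=\sup_nd_n$, and suppose that each
class of the equivalence relation $\{d<\infty\}$ is $d$-separable. Let
$\F$ be the family of radial functions $\varphi(d_n(\cdot,a))$ with a fixed
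continuous profile $0\le\varphi\le1$, where $\varphi(0)=1$ and
$\varphi(\infty)=0$. Then $\F$ is a universal Glivenko-Cantelli class, and
we prove the equivalence of four properties:
\begin{enumerate}
\item $\F$ can be uniformly approximated by finite-valued universal
Glivenko-Cantelli classes.
\item At some pair of levels, $\F$ is thresholded by a universal
Glivenko-Cantelli class of sets.
\item $X$ is a countable union of measurable sets, on each of which $d$
omits an interval $(\varepsilon,3\varepsilon)$.
\item The equivalence relation $\{d<\infty\}$ is essentially countable.
\end{enumerate}
As a consequence, there is a countable class of Laplace kernels that obeys
the uniform law of large numbers at the distribution-free square root rate,
but that no finite-valued universal Glivenko-Cantelli class approximates
better than the constant $1/2$ does.
\end{abstract}

\section{Main results}
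\label{sec:intro}

Let $(X,\mathcal{X})$ be a standard measurable space. A uniformly bounded
family $\F$ of measurable functions on $X$ is a \emph{universal
Glivenko-Cantelli class} if
$$
 \sup_{f\in\F}\left|\frac1m\sum_{k=1}^mf(X_k)-\mu(f)\right|
 \xrightarrow{m\to\infty}0\quad\mbox{a.s.}
$$
whenever $X_1,X_2,\ldots$ are i.i.d., whatever their law $\mu$. Sets will be
identified with their indicators. A sequence $(f_j)_{j\in\N}$ is
\emph{Boolean $\sigma$-independent} if there are levels $\alpha<\beta$ such
that, for each $J\subseteq\N$, some point $x$ satisfies $f_j(x)<\alpha$ for
$j\in J$ and $f_j(x)>\beta$ for $j\notin J$. It is \emph{Boolean
independent} if every finite part of these requirements can be met. We
write $N_{[]}(\F,\varepsilon,\mu)$ for the bracketing numbers in
$L^1(\mu)$. Our starting point is a theorem of van Handel
\cite[Theorem 1.3]{vH}.

\begin{thm}[van Handel]
\label{thm:vh}
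Let $\F$ be a uniformly bounded family of measurable functions on a standard
space that has a countable pointwise dense subfamily. Then $\F$ is a
universal Glivenko-Cantelli class if and only if it contains no Boolean
$\sigma$-independent sequence, and if and only if
$N_{[]}(\F,\varepsilon,\mu)<\infty$ for all $\varepsilon>0$ and all $\mu$.
\end{thm}

The brackets constructed in \cite[Lemma 2.2]{vH} take their values in a
finite grid, but they depend on $\mu$. In this paper we ask whether a class
can be rounded to a grid once and for all, in a way that preserves the
Glivenko-Cantelli property for every $\mu$. If so, universal
Glivenko-Cantelli classes of functions would be nothing more than uniform
limits of finite combinations of universal Glivenko-Cantelli classes of
sets.

\begin{defn}
An \emph{$\eta$-quantization} of $\F$ is a family $\G$ of measurable
functions, all with values in the same finite set, such that each $f\in\F$
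is within uniform distance $\eta$ of some $g\in\G$. We call $\F$
\emph{quantizable} if for every $\eta>0$ it has an $\eta$-quantization that
is a universal Glivenko-Cantelli class. A family $\C$ of measurable sets
\emph{thresholds $\F$ at levels $(\alpha,\beta)$} if for each $f\in\F$ there
is $C\in\C$ with
$$
 \{f>\beta\}\subseteq C\subseteq\{f\ge\alpha\}.
$$
\end{defn}

Plain rounding can fail for trivial reasons. The functions
$f_j=\frac12+2^{-j}\mathbf{1}_{A_j}$ always form a universal
Glivenko-Cantelli class, while the sets $\{f_j>\frac12\}=A_j$ are arbitrary.
The definition leaves ample room to remove such noise, and familiar classes
are quantizable. For a countable VC-major class plain rounding works, and a
uniformly equicontinuous class on a separable metric space can first be
made constant on the cells of a countable partition. Moreover, for a class
as in Theorem \ref{thm:vh}, no single measure is ever an obstruction.

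\begin{prop}
\label{prop:fixed}
Let $\F$ be a family of measurable functions with values in $[0,1]$ whose
bracketing numbers in $L^1(\mu)$ are finite. For each $\eta>0$, there is an
$\eta$-quantization of $\F$ whose bracketing numbers in $L^1(\mu)$ are
finite.
\end{prop}

Nevertheless, the answer to our question is negative. We will determine
exactly when quantization is possible for the following kind of class. The
example to keep in mind is a kernel of fixed bandwidth that is evaluated on
the first $n$ of infinitely many coordinates, where $n$ is arbitrary.

\begin{defn}
\label{defn:radial}
Let $d_1\le d_2\le\cdots$ be pseudometrics on $X$ such that each $(X,d_n)$
is separable and each $d_n(\cdot,a)$ is measurable, and put $d=\sup_nd_n$.
The classes of the equivalence relation $\{(x,y):d(x,y)<\infty\}$ are called
\emph{galaxies}. Suppose that every galaxy is separable for $d$. Let
$\varphi:[0,\infty)\to[0,1]$ be continuous, with $\varphi(0)=1$ and
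$\varphi(t)\to0$ as $t\to\infty$. The associated \emph{radial class} is
$$
 \F=\{f_{n,a}:n\in\N,\ a\in X\},\qquad f_{n,a}(x)=\varphi(d_n(x,a)).
$$
\end{defn}

\begin{defn}
A set $A\subseteq X$ has a \emph{gap at $\varepsilon>0$} if no two of its
points satisfy $\varepsilon<d(x,y)<3\varepsilon$. A measurable equivalence
relation on $X$ is \emph{essentially countable} if there is a measurable map
$\rho:X\to\mathbb{R}$ that takes countably many values on each class, and
never takes the same value on two different classes.\footnote{By a lemma of
Kechris (see \cite[section 7.6]{Kan}), this agrees with the usual
definition, which is Borel reducibility to a Borel equivalence relation with
countable classes. We use only the form given here.}
\end{defn}

Our main result is the following.

\begin{thm}
\label{thm:main}
Every radial class $\F$ on a standard measurable space is a universal
Glivenko-Cantelli class. Moreover, the following are equivalent:
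\begin{enumerate}
\item $\F$ is quantizable.
\item For some $0<\alpha<\beta<1$, a universal Glivenko-Cantelli class of
sets thresholds $\F$ at levels $(\alpha,\beta)$.
\item $X$ is a countable union of measurable sets, each of which has a gap.
\item The equivalence relation $\{d<\infty\}$ is essentially countable.
\end{enumerate}
If these conditions fail, then no $\eta$-quantization of $\F$ with
$\eta<1/2$ is a universal Glivenko-Cantelli class.
\end{thm}

As the constant $1/2$ is a $\frac12$-quantization, the infimum of the
achievable errors is either $0$ or $1/2$. Which case occurs depends only on
the partition of $X$ into galaxies. It does not depend on the profile, or on
the size of the galaxies as measured by entropy or dimension. In particular,
a class can have excellent statistical behavior and fail to be quantizable.
Recall from \cite[Definition 1.5]{vH} that the \emph{$\gamma$-dimension} of
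$\F$ is the largest number of points on which $\F$ realizes every pattern of
values $<\alpha$ and $>\beta$, for some fixed levels with
$\beta-\alpha\ge\gamma$.

\begin{cor}
\label{cor:laplace}
Let $X=\{0,1\}^{\N}$, and let $\F$ be the countable class of Laplace kernels
$$
 f_{n,a}(x)=\exp\left(-\sum_{i=1}^n\frac{|x_i-a_i|}{i}\right),
 \qquad n\in\N,\ a\in X.
$$
\begin{enumerate}
\renewcommand{\theenumi}{\alph{enumi}}
\item The $\gamma$-dimension of $\F$ is at most $64/\gamma^2$, and for all
$\mu$ and $m$
$$
 \mathbf{E}\sup_{f\in\F}\left|\frac1m\sum_{k=1}^mf(X_k)-\mu(f)\right|
 \le\frac{8}{\sqrt m}.
$$
\item No universal Glivenko-Cantelli class of sets thresholds $\F$ at any
levels $0<\alpha<\beta<1$, and no universal Glivenko-Cantelli class is an
$\eta$-quantization of $\F$ with $\eta<1/2$. This remains true if $\F$ is
restricted to any Borel set of positive uniform measure.
\end{enumerate}
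\end{cor}

Our second application covers Gaussian kernels, for which $s=2$ and
$\varphi(t)=e^{-t^2}$.

\begin{cor}
\label{cor:box}
Let $X=\prod_i[0,L_i]$ with $L_i>0$, let $1\le s<\infty$, and let $d_n$ be
the $\ell^s$ distance in the first $n$ coordinates. The radial class is
quantizable if and only if $\sum_iL_i^s<\infty$.
\end{cor}

The third concerns topological dynamics. A homeomorphism $T$ of a compact
metric space is \emph{tame} if there is no continuous function $h$ for which
$\{h\circ T^t:t\in\mathbb{Z}\}$ contains a Boolean independent sequence (see
\cite{GM}). Every system is a factor of a zero-dimensional one, but tameness
may have to be given up in the process.

\begin{cor}
\label{cor:tame}
There is a tame homeomorphism of a compact metric space that is not a factor
of any tame homeomorphism of a zero-dimensional compact metric space.
\end{cor}

The separability of galaxies cannot be omitted from Definition
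\ref{defn:radial}. On $\{0,1,2\}^{\N}$ with
$d_n(x,y)=\max_{i\le n}|x_i-y_i|$, conditions 3 and 4 hold trivially because
$d$ is bounded. Yet the functions $e^{-d_n(\cdot,a)}$ with
$(a_1,\ldots,a_n)=(1,\ldots,1,0)$ form a Boolean $\sigma$-independent
sequence, so condition 1 fails. Measurability is essential as well, as we
explain in section \ref{sec:meas}. We do not have a criterion for
quantizability of arbitrary universal Glivenko-Cantelli classes, and we do
not know how slowly the $\gamma$-dimension of a class that is not
quantizable can grow.

The closest earlier results concern the disambiguation of partial concept
classes, which is the thresholding problem with finite Vapnik-Chervonenkis
dimension as its target. Alon, Hanneke, Holzman and Moran
\cite[Theorem 1]{AHHM} found a partial class of dimension one on $\N$ all of
whose disambiguations have infinite dimension. Bourneuf, Kiladjian and
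Thomass\'e \cite{BKT} proved that half-spaces with a fixed margin cannot be
disambiguated with dimension bounded independently of the ambient
dimension. Neither example obstructs the universal Glivenko-Cantelli
property, since both can be disambiguated by unions of cells of a countable
partition. Corollary \ref{cor:laplace} gives a stronger kind of failure: for
every measurable disambiguation, the uniform law of large numbers is false
under some fixed distribution.

The equivalence of 3 and 4 has relatives in descriptive set theory. A
condition similar to 3 appears in the proof of Hjorth's dichotomy for
$\ell^1$ (see \cite{Hj} and the grainy sets of \cite[Chapter 15]{Kan}), and
Greb\'{\i}k \cite{Gr} characterizes essential countability of Polish group
actions by lacunary sections. We also rely on the $\mathbb{G}_0$ method of
Kechris, Solecki and Todorcevic \cite{KST}.

The main new step is the implication $2\Rightarrow3$. In \cite{BFT,vH}, a
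Boolean $\sigma$-independent sequence is built by repeatedly splitting
finitely many pieces of one weakly dense set. We run a similar construction
with a set that is allowed to move, and examine the stage at which it gets
stuck. It turns out that the obstruction singles out, in a canonical way, a
set with a gap (Proposition \ref{prop:select}).

Theorem \ref{thm:main} is proved in section \ref{sec:main}, its corollaries
in section \ref{sec:cor}, and Proposition \ref{prop:fixed} in section
\ref{sec:fixed}. Appendix \ref{app:graph} contains the version of the
$\mathbb{G}_0$ dichotomy that we need.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

We work in the setting of Definition \ref{defn:radial}, and fix a countable
set $X_0\subseteq X$ that is dense for every $d_n$. The profile is uniformly
continuous, so $\{f_{n,a}:n\in\N,\ a\in X_0\}$ is uniformly dense in $\F$.

Countably many measurable functions on a standard space can be made
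continuous in a Polish topology that generates the given $\sigma$-field
\cite[section 13]{Ke}. Whenever we choose such a topology, we include the
functions $d_n(\cdot,a)$ with $a\in X_0$. By the triangle inequality each
$d_n$ is then jointly continuous, and so $d$ is lower semicontinuous.

Write $\Omega=\{0,1\}^{\N}$, with addition modulo two, and let $\Gamma$ be
the countable dense subgroup of finitely supported sequences. After
establishing the first assertion of the theorem, we prove
$1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow1$.

\subsection{The universal Glivenko-Cantelli property}

The following observation will be used twice.

\begin{lem}
\label{lem:two}
Let $\G=\bigcup_n\G_n$ be a family of functions with values in $[0,1]$.
Suppose that for each $\beta>0$ there is $R<\infty$ such that $\{g>\beta\}$
has $d_n$-diameter at most $R$ for all $n$ and $g\in\G_n$. If $\G$ contains
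a Boolean $\sigma$-independent sequence, there are $\gamma>0$, a subfamily
$\G'\subseteq\G$ and an uncountable set $Y\subseteq X$ such that
$$
 \sup_{g\in\G'}|g(x)-g(y)|>\gamma\quad\mbox{for all distinct }x,y\in Y,
$$
and either $\G'\subseteq\G_n$ for some $n$, or $Y$ lies in one galaxy.
\end{lem}

\begin{proof}
Let $g_j\in\G_{n_j}$ be Boolean $\sigma$-independent at levels
$(\alpha,\beta)$; necessarily $\beta>\alpha>0$. Passing to a subsequence, we
may assume that $n_j$ is constant or tends to infinity. For each set $J$ of
odd integers, choose $x_J$ with $g_j(x_J)<\alpha$ for $j\in J$ and
$g_j(x_J)>\beta$ for $j\notin J$. Let $Y$ consist of these points, and take
$\G'=\{g_j:j\in\N\}$ and $\gamma=\beta-\alpha$. For even $j$ the
$d_{n_j}$-diameter of $Y$ is at most $R$. Hence $Y$ lies in one galaxy if
$n_j\to\infty$.
\end{proof}

Apply the lemma with $\G_n=\{f_{n,a}:a\in X\}$. If $\F$ contained a Boolean
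$\sigma$-independent sequence, uniform continuity of $\varphi$ would give an
uncountable uniformly separated set, either in some $(X,d_n)$ or in a
galaxy. Both are impossible. By Theorem \ref{thm:vh}, $\F$ is a universal
Glivenko-Cantelli class.

\subsection{$1\Rightarrow2$}

Suppose only that $\F$ has an $\eta$-quantization $\G$ with $0<\eta<1/2$
that is a universal Glivenko-Cantelli class. Deducing condition 2 from this
will also prove the last assertion of the theorem.

As $\F$ is separable in the uniform norm, we may take $\G$ countable after
increasing $\eta$ slightly. The sets $\{g>\frac12\}$, $g\in\G$, threshold
$\F$ at levels $(\frac12-\eta,\frac12+\eta)$. The finite set of values of
$\G$ omits an interval $(\frac12,\frac12+\gamma)$, so a Boolean
$\sigma$-independent sequence of these sets would yield one in $\G$. Two
applications of Theorem \ref{thm:vh} show that the sets form a universal
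Glivenko-Cantelli class.

\subsection{$2\Rightarrow3$}

Assume condition 2. For each $n$ and $a\in X_0$, choose a set in the given
class that thresholds $f_{n,a}$. Let $\C_n$ be the family of sets chosen for
index $n$, and put $\C=\bigcup_n\C_n$. Take $r,R>0$ such that
$\varphi>\beta$ on $[0,2r]$ and $\varphi<\alpha$ on $(R/2,\infty)$. Then:
\begin{itemize}
\item[(C1)] every member of $\C_n$ has $d_n$-diameter at most $R$;
\item[(C2)] every $d_n$-ball of radius $r$ is contained in a member of
$\C_n$;
\item[(C3)] $\C$ contains no Boolean $\sigma$-independent sequence.
\end{itemize}
The last property follows from Theorem \ref{thm:vh}.

Fix a Polish topology in which all members of $\C$ are clopen, a countable
base, and a complete compatible metric $\varrho\le1$. Put
$D=\max(d,\varrho)$. Then $D$ is lower semicontinuous, and galaxies are
separable for $D$. On $X^k$ we use the product base, and extend $D$ and
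$\varrho$ by taking the maximum over coordinates. In this subsection,
topological terms refer to the Polish topology, and $\diam$ denotes the
$D$-diameter. We need a standard fragmentation argument (cf.\ \cite{Na}).

\begin{lem}
\label{lem:frag}
Let $T\subseteq X^k$ be nonempty with $\diam T<\infty$, and let $\eta>0$.
There is a basic open set $W$ of $\varrho$-diameter at most $\eta$ such that
$T\cap W\ne\varnothing$ and $\diam(T\cap W)\le\eta$.
\end{lem}

\begin{proof}
By lower semicontinuity, the closure $\overline T$ has finite diameter, so
it lies in a product of galaxies. It is therefore covered by countably many
sets of the form $\{D(\cdot,y)\le\eta/2\}$, and these are closed. By the
Baire category theorem, one of them contains a nonempty relatively open
subset of $\overline T$. This subset contains a point of $T$, and a small
basic neighborhood of that point will do.
\end{proof}

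The next proposition is the heart of the proof. Of course, every nonempty
set has a nonempty subset with a gap, namely a singleton. The point is that
the subset can be chosen measurably without using an enumeration of the set.

\begin{prop}
\label{prop:select}
There are a countable set $\Lambda$, positive rationals
$(\varepsilon_\lambda)_{\lambda\in\Lambda}$, and a rule that assigns to each
$\lambda\in\Lambda$ and each nonempty countable $S\subseteq X$ a set
$A_\lambda(S)\subseteq S$, such that:
\begin{enumerate}
\renewcommand{\theenumi}{\alph{enumi}}
\item $A_\lambda(S)$ has a gap at $\varepsilon_\lambda$.
\item For each $S$, at least one of the sets $A_\lambda(S)$ is nonempty.
\item The set $\{(y_j)\in X^{\N}:y_1\in A_\lambda(\{y_1,y_2,\ldots\})\}$ is
Borel for each $\lambda$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $S$. For a finite tuple $x=(x_1,\ldots,x_p)$ of points of $S$, write
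$$
 B_\delta(x)=\{y\in S:D(y,x_l)<\delta\mbox{ for some }l\}.
$$
Call $T\subseteq S$ \emph{coherent} if, for infinitely many $n$, it is
contained in a member of $\C_n$. Subsets of coherent sets are coherent. By
(C1), a coherent set has diameter at most $\max(R,1)$. By (C2), $B_r(y)$ is
coherent for each $y\in S$.

\emph{Step 1: cells that cannot be split.} Call a tuple $(V_1,\ldots,V_p)$
of open sets \emph{feasible} if there are $x_l\in V_l\cap S$ and $\delta>0$
such that $B_\delta(x)$ is coherent. We claim that there is a feasible tuple
of basic open sets such that
\begin{equation}
\label{eq:stuck}
 (V_1\cap C,\ V_1\setminus C,\ \ldots,\ V_p\cap C,\ V_p\setminus C)
 \quad\mbox{is not feasible for any }C\in\C.
\end{equation}

Suppose not. Any basic open set $V_\varnothing$ that meets $S$ is feasible
on its own. Given a feasible tuple $(V_s)_{s\in\{0,1\}^m}$ of basic open
sets, choose $C_{m+1}\in\C$ for which \eqref{eq:stuck} fails, with witnesses
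$x_{s1}\in V_s\cap C_{m+1}$ and $x_{s0}\in V_s\setminus C_{m+1}$. Surround
the witnesses by basic open sets $V_{s1},V_{s0}$ of $\varrho$-diameter at
most $2^{-m}$ whose closures lie in $V_s\cap C_{m+1}$ and
$V_s\setminus C_{m+1}$, respectively. The new tuple is feasible, so the
construction continues indefinitely. By completeness, for every $u\in\Omega$
there is a point in $\bigcap_mV_{u_1\cdots u_m}$, and this point belongs to
$C_m$ exactly when $u_m=1$. This contradicts (C3), and the claim follows.

Fix such $V_1,\ldots,V_p$, and choose a rational $\delta>0$ for which
$$
 P=\{x\in S^p:B_\delta(x)\mbox{ is coherent and }
 B_\delta(x_l)\subseteq V_l\mbox{ for all }l\}
$$
is nonempty. This is possible by feasibility, as $D\ge\varrho$.

\emph{Step 2: a point that locates the tuple.} For $a\in S$, define
$$
 P_0(a)=\{x\in P:B_\delta(x)\cup B_\eta(a)
 \mbox{ is coherent for some rational }\eta>0\}.
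$$
This set has finite diameter, and it is nonempty if $a=x_1$ for some
$x\in P$. By Lemma \ref{lem:frag}, there is a basic open set
$W_0\subseteq X^p$ such that, for some $a$, the set $P_0(a)\cap W_0$ is
nonempty and has diameter at most $\delta/2$. Let $Q_0$ be the set of pairs
$(a,x)\in S\times(P\cap W_0)$ such that
$$
 B_\delta(x)\cup B_{3\varepsilon}(a)\mbox{ is coherent},\qquad
 \diam(P_0(a)\cap W_0)\le\delta/2.
$$
We fix a rational $\varepsilon>0$ so small that $Q_0\ne\varnothing$. For
$(a,x),(a',x')\in Q_0$ we have
\begin{equation}
\label{eq:locate}
 D(a,a')<3\varepsilon\quad\Longrightarrow\quad D(x,x')\le\delta/2.
\end{equation}
Indeed, $B_\eta(a')\subseteq B_{3\varepsilon}(a)$ for small $\eta$, so both
$x$ and $x'$ belong to $P_0(a')\cap W_0$.

\emph{Step 3: a ball in each cell that locates the point.} We construct
nonempty sets $Q_1,\ldots,Q_p$. The elements of $Q_l$ are tuples
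$q=(a,x,z_1,\ldots,z_l)$, for which we write $a(q)=a$ and
$$
 T(q)=B_\delta(x)\cup B_\delta(z_1)\cup\cdots\cup B_\delta(z_l).
$$
Each $T(q)$ will be coherent, as is already the case for $q\in Q_0$.

Suppose that $Q_{l-1}$ has been defined. For $z\in S$ with
$B_\delta(z)\subseteq V_l$, put
$$
 P_l(z)=\{a(q):q\in Q_{l-1},\ T(q)\cup B_\delta(z)\mbox{ is coherent}\}.
$$
For each $q$ in this formula, both $a(q)$ and $z$ are within distance
$\max(R,1)$ of the entry $x_1$ of $q$. Thus $P_l(z)$ has finite diameter. It
is nonempty when $z$ is the entry $x_l$ of an element of $Q_{l-1}$. By Lemma
\ref{lem:frag}, there is a basic open set $W_l\subseteq X$ of
$\varrho$-diameter at most $\varepsilon$ such that, for some $z$, the set
$P_l(z)\cap W_l$ is nonempty and has diameter at most $\varepsilon$. Let
$Q_l$ consist of all $(q,z)\in Q_{l-1}\times S$ such that
\begin{gather*}
 B_\delta(z)\subseteq V_l,\qquad T(q)\cup B_\delta(z)\mbox{ is coherent},\\
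 a(q)\in W_l,\qquad\diam(P_l(z)\cap W_l)\le\varepsilon.
\end{gather*}
The choice of $W_l$ ensures that $Q_l\ne\varnothing$.

\emph{Step 4: the gap.} We show that $a(Q_p)$ has a gap at $\varepsilon$.
Suppose to the contrary that $q=(a,x,z_1,\ldots,z_p)$ and
$q'=(a',x',z_1',\ldots,z_p')$ belong to $Q_p$ and that
$\varepsilon<d(a,a')<3\varepsilon$. As $a,a'\in W_p$, we have
$\varrho(a,a')\le\varepsilon$, so $D(a,a')=d(a,a')$.

For every $l$, the set $T(q')\cup B_\delta(z_l)$ is not coherent. Otherwise
the initial segment of $q'$ that lies in $Q_{l-1}$ would show that
$a'\in P_l(z_l)$. Then $a$ and $a'$ would both belong to $P_l(z_l)\cap W_l$,
whose diameter is at most $\varepsilon$.

Thus, for all large $n$, no member of $\C_n$ contains any of the $p$ sets
$T(q')\cup B_\delta(z_l)$. But $T(q')$ is coherent. Hence there are
$C\in\C$ and points $y_1,\ldots,y_p$ with
$$
 T(q')\subseteq C,\qquad
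 y_l\in B_\delta(z_l)\setminus C\subseteq V_l\setminus C.
$$
By \eqref{eq:locate}, $x_l\in B_\delta(x_l')\subseteq T(q')$, so that
$x_l\in V_l\cap C$. Finally, for small $\eta$ the set
$B_\eta(x_1,y_1,\ldots,x_p,y_p)$ is contained in $T(q)$, and is therefore
coherent. This contradicts \eqref{eq:stuck}.

\emph{Step 5: measurability.} The only choices that enter the definition of
$Q_p$ are the parameters
$$
 \lambda=(p,V_1,\ldots,V_p,\delta,\varepsilon,W_0,\ldots,W_p).
$$
These range over a countable set $\Lambda$ that does not depend on $S$. The
formulas for $P$, $P_l$ and $Q_l$ make sense for all $\lambda$ and $S$. Put
$\varepsilon_\lambda=\varepsilon$, and let $A_\lambda(S)=a(Q_p)$ if this set
has a gap at $\varepsilon$, and $A_\lambda(S)=\varnothing$ otherwise. Then
(a) holds by definition, and Steps 1--4 prove (b). Membership in
$A_\lambda(S)$ is expressed by a finite formula whose quantifiers range over
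$S$, $\C$, $\N$ and $\mathbb{Q}$. Its atomic conditions are inequalities for
$d$ or $D$, and membership in basic open sets or in members of $\C$. When
$S$ is enumerated by a sequence, each quantifier becomes a countable union
or intersection of Borel subsets of $X^{\N}$. This proves (c).
\end{proof}

We can now finish the proof of $2\Rightarrow3$. For rational
$\varepsilon>0$, the set
$$
 G_\varepsilon=\{(x,y):\varepsilon<d(x,y)<3\varepsilon\}
$$
is $F_\sigma$ by lower semicontinuity. If condition 3 fails, Theorem
\ref{thm:graph} applies to these graphs and yields a continuous map
$\pi:\Omega\to X$. Put
$$
 S_u=\pi(u+\Gamma),\qquad
 \Omega_\lambda=\{u\in\Omega:\pi(u)\in A_\lambda(S_u)\}.
$$
The sets $\Omega_\lambda$ are Borel by Proposition \ref{prop:select}(c). As
$S_u$ depends only on the coset $u+\Gamma$, part (b) shows that every coset
meets some $\Omega_\lambda$. So countably many translates of these sets
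cover $\Omega$, and some $\Omega_\lambda$ is nonmeager. By Theorem
\ref{thm:graph}(b), it contains points $u,v$ in the same coset of $\Gamma$
with $(\pi(u),\pi(v))\in G_{\varepsilon_\lambda}$. But $\pi(u)$ and $\pi(v)$
both belong to $A_\lambda(S_u)$, which has a gap at $\varepsilon_\lambda$.
This contradiction establishes condition 3.

\subsection{$3\Rightarrow4$}

Partition $X$ into measurable sets $A_j$, where $A_j$ has a gap at
$\varepsilon_j$, and choose a Polish topology in which each $A_j$ is clopen.
Because of the gap, $d(x,y)\le\varepsilon_j$ is an equivalence relation on
$A_j$, and it is closed by lower semicontinuity. A closed equivalence
relation on a Polish space is smooth \cite{HKL}: its classes are the fibers
of a Borel map $\rho_j:A_j\to\mathbb{R}$.

Define $\rho(x)=(j,\rho_j(x))$ for $x\in A_j$. The fibers of $\rho$ have
finite $d$-diameter, so each lies in a galaxy. Distinct fibers within $A_j$
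are at distance at least $3\varepsilon_j$, so a galaxy, being separable,
contains only countably many fibers. As $\N\times\mathbb{R}$ is Borel
isomorphic to $\mathbb{R}$, condition 4 follows.

\subsection{$4\Rightarrow1$}
\label{sec:41}

Let $\rho$ witness condition 4, and fix $\varepsilon>0$. We first refine
$\rho$ so that its fibers are small. Choose a Polish topology in which
$\rho$ is continuous, and consider the $F_\sigma$ graph
$$
 G=\{(x,y):\rho(x)=\rho(y),\ d(x,y)>\varepsilon\}.
$$
Suppose that $X$ is not a countable union of Borel sets containing no edge
of $G$. Let $\pi$ be given by Theorem \ref{thm:graph}, with all graphs equal
to $G$. By part (a) of that theorem, the continuous map $\rho\circ\pi$ is
constant on $\Gamma$, and hence on $\Omega$. So $\pi(\Omega)$ lies in one
galaxy, and is covered by countably many closed sets of $d$-diameter at most
$\varepsilon$. One of them has a nonmeager preimage, contrary to part (b).

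There is therefore a measurable map $c:X\to\N$ such that the fibers of
$\rho'=(\rho,c)$ have $d$-diameter at most $\varepsilon$. The map $\rho'$
still takes countably many values on each galaxy.

For $n\in\N$ and $b\in X_0$, the analytic sets
$\rho'(\{d_n(\cdot,b)<\varepsilon\})$ and
$\rho'(\{d_n(\cdot,b)>2\varepsilon\})$ are disjoint. By Lusin's separation
theorem \cite[Theorem 14.7]{Ke}, some Borel set $E_{n,b}$ contains the first
and misses the second. Let $b_n(x)$ be the first $b$, in a fixed enumeration
of $X_0$, for which $\rho'(x)\in E_{n,b}$. Then $b_n:X\to X_0$ is
measurable, it is a function of $\rho'$, and
$d_n(x,b_n(x))\le2\varepsilon$. Define
$$
 g_{n,a}(x)=\varepsilon\left\lfloor
 \varepsilon^{-1}\varphi\big(d_n(b_n(x),b_n(a))\big)\right\rfloor,
 \qquad\G_n=\{g_{n,a}:a\in X\}.
$$
The family $\G=\bigcup_n\G_n$ is countable, and is an
$(\varepsilon+\omega(4\varepsilon))$-quantization of $\F$, where $\omega$ is
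the modulus of continuity of $\varphi$.

The diameter hypothesis of Lemma \ref{lem:two} holds for $\G$, but neither
alternative in its conclusion can occur. The members of $\G_n$ are functions
of $b_n$, which takes countably many values. The members of $\G$ are
functions of $\rho'$, which takes countably many values on a galaxy. Thus
$\G$ contains no Boolean $\sigma$-independent sequence, and is a universal
Glivenko-Cantelli class by Theorem \ref{thm:vh}. As $\varepsilon$ was
arbitrary, the proof of Theorem \ref{thm:main} is complete.

\subsection{A remark on the role of measurability}
\label{sec:meas}

With the axiom of choice, one can always cut every galaxy into countably
many sets of diameter at most $\varepsilon$, and then choose $b_n$ to be
constant on each of them. The argument of section \ref{sec:41} thus shows
that every radial class is uniformly approximated by finite-valued families
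of possibly nonmeasurable functions that contain no Boolean
$\sigma$-independent sequence. So although the criterion in Theorem
\ref{thm:vh} is combinatorial, no purely combinatorial argument could
produce the independent sequences behind Corollary \ref{cor:laplace}(b).

\section{Proofs of Corollaries \ref{cor:laplace}--\ref{cor:tame}}
\label{sec:cor}

Condition 3 is easily refuted in examples by means of the following lemma.

\begin{lem}
\label{lem:steinhaus}
Let $w_i>0$ satisfy $w_i\to0$ and $\sum_iw_i=\infty$. If $A\subseteq\Omega$
is a Borel set of positive uniform measure, then every nonempty open
interval in $(0,\infty)$ contains a number $\sum_iw_i|x_i-y_i|$ with
$x,y\in A$.
\end{lem}

\begin{proof}
By the Steinhaus theorem for the compact group $\Omega$, the set $A+A$ is a
neighborhood of zero. So it contains every sequence that vanishes in the
first $N$ coordinates, for some $N$. The finite subsums of $\sum_{i>N}w_i$
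are dense in $(0,\infty)$.
\end{proof}

\subsection{Corollary \ref{cor:laplace}}

Here $d_n(x,y)=\sum_{i\le n}|x_i-y_i|/i$. The galaxy of $x$ is separable, as
$x+\Gamma$ is dense in it. Let $Y$ be a Borel set of positive uniform
measure. By Lemma \ref{lem:steinhaus}, Borel sets with a gap are null, so
condition 3 fails on $Y$. The restriction of $\F$ to $Y$ contains the radial
class of $Y$, and (b) follows from Theorem \ref{thm:main}.

For (a), we represent the Laplace kernel by random partitions, as in
\cite{RR}. Let $J\subseteq\N$ contain each $i$ independently with
probability $1-e^{-1/i}$. Then
$$
 f_{n,a}(x)=\mathbf{P}[\,x_i=a_i\mbox{ for all }i\in J,\ i\le n\,].
$$
Fix $x^1,\ldots,x^m\in X$. Given $J$, sort these points lexicographically by
their coordinates in $J$. For every $n$ and $a$, the points that satisfy the
condition in brackets form an interval in this order. Hence, for independent
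random signs $\xi_k$, the Jensen and Doob inequalities give
\begin{equation}
\label{eq:rad}
 \mathbf{E}\sup_{f\in\F}\left|\sum_{k=1}^m\xi_kf(x^k)\right|
 \le2\,\mathbf{E}\max_{j\le m}\left|\sum_{k=1}^j\xi_k\right|\le4\sqrt m.
\end{equation}
The bound $8/\sqrt m$ follows by symmetrization \cite[Lemma 2.3.1]{VW}.

If $\F$ realizes all patterns on $x^1,\ldots,x^m$ at levels with
$\beta-\alpha\ge\gamma$, then for every choice of signs some $f\in\F$
satisfies $\sum_k\xi_k(f(x^k)-\frac{\alpha+\beta}2)\ge m\gamma/2$. Taking
expectations and using \eqref{eq:rad}, we obtain $m\le64/\gamma^2$.

\subsection{Corollary \ref{cor:box}}

Galaxies lie in cosets of $\ell^s$, and are therefore separable. If
$\sum_iL_i^s<\infty$, there is only one galaxy and condition 4 is trivial.

Otherwise, put $v_i=\min(L_i^s,1)$, and cut $\N$ into consecutive finite
blocks such that the sum of $v_i$ over the $k$th block is at least $k$. Set
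$w_i=v_i/k$ on that block. Then $w_i\to0$ and $\sum_iw_i=\infty$. By Lemma
\ref{lem:steinhaus}, the subset $\prod_i\{0,w_i^{1/s}\}$ of $X$ cannot be
covered by countably many measurable sets with a gap. So condition 3 fails.

\subsection{Corollary \ref{cor:tame}}

Enumerate the class of Corollary \ref{cor:laplace} as
$\F=\{f_1,f_2,\ldots\}$. Define a continuous map
$\iota:X\to[0,1]^{\mathbb{Z}}$ by $\iota(x)_{2^j}=f_j(x)$, with all other
coordinates zero. Let $T$ be the shift $(Ty)_m=y_{m+1}$, and let $Y$ be the
closure of $\bigcup_tT^t\iota(X)$. A point of $Y$ outside this union is a
limit along $|t|\to\infty$, and so has at most one nonzero coordinate.

A Boolean independent sequence of continuous functions on a compact space is
Boolean $\sigma$-independent, at slightly closer levels. In particular, it
has no pointwise convergent subsequence, and $\F$ contains no such sequence.
By Rosenthal's theorem \cite{Ro}, a uniformly bounded sequence without a
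Boolean independent subsequence has a pointwise convergent subsequence. This
applies to all sequences in $\F\cup\{0\}$. Now let $|t_i|\to\infty$. By a
diagonal argument, a subsequence of $T^{t_i}$ converges pointwise on
$\bigcup_tT^t\iota(X)$, and on the rest of $Y$ it converges to zero. It
follows that $(Y,T)$ is tame.

Let $\kappa:(Z,U)\to(Y,T)$ be a factor map, where $Z$ is compact, metric and
zero-dimensional. Choose a clopen set $W\subseteq Z$ with
$$
 \{z:\kappa(z)_0\ge2/3\}\subseteq W\subseteq\{z:\kappa(z)_0>1/3\},
$$
and a Borel right inverse $\sigma$ of $\kappa$. The Borel sets
$C_j=\{x:U^{2^j}\sigma(\iota(x))\in W\}$ threshold $\F$ at levels
$(1/3,2/3)$. By Corollary \ref{cor:laplace} and Theorem \ref{thm:vh}, they
contain a Boolean $\sigma$-independent sequence. Then so does
$\{\mathbf{1}_W\circ U^t:t\in\mathbb{Z}\}$, and $(Z,U)$ is not tame.

\section{Proof of Proposition \ref{prop:fixed}}
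\label{sec:fixed}

Put $\varepsilon=\eta/2$. For each $k\ge1$, fix a finite cover of $\F$ by
$(\varepsilon/k)$-brackets with values in $[0,1]$, and assign to each
$f\in\F$ a bracket $[f_k^-,f_k^+]$ from this cover that contains it. Define
$$
 \tau(x)=\inf\{k:f_k^+(x)-f_k^-(x)\le\varepsilon\}.
$$
Let $g(x)$ be $f^-_{\tau(x)}(x)$ if $\tau(x)<\infty$ and $f(x)$ otherwise,
rounded down to a multiple of $\varepsilon$. Then $0\le f-g\le\eta$, so the
functions $g$ form an $\eta$-quantization of $\F$.

By Markov's inequality, $\mu(\tau>k)\le1/k$. Thus $g$ lies in the
$(1/k)$-bracket
$$
 [\,g\mathbf{1}_{\tau\le k},\ g\mathbf{1}_{\tau\le k}+\mathbf{1}_{\tau>k}\,].
$$
This bracket is determined by the first $k$ brackets assigned to $f$. So for
each $k$ only finitely many of them occur, which completes the proof.

\appendix

\section{A graph dichotomy}
\label{app:graph}

The following theorem is a version, for a sequence of graphs, of the
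$\mathbb{G}_0$ dichotomy \cite{KST}. Such versions are well known. We include
a proof, which follows the classical method of Miller \cite{Mi}, in order to
have exactly the statement used above. A \emph{graph} on $X$ is a symmetric
subset of $X\times X$ that misses the diagonal.

\begin{thm}
\label{thm:graph}
Let $(G_i)_{i\in\N}$ be $F_\sigma$ graphs on a Polish space $X$. Call
$A\subseteq X$ \emph{free} if $(A\times A)\cap G_i=\varnothing$ for some
$i$. If $X$ is not a countable union of free Borel sets, there is a
continuous map $\pi:\Omega\to X$ with the following properties.
\begin{enumerate}
\renewcommand{\theenumi}{\alph{enumi}}
\item If $u+v\in\Gamma$, then $\pi(u)$ and $\pi(v)$ are joined by a finite
path in $\bigcup_iG_i$.
\item For each $i$, every nonmeager Borel subset of $\Omega$ contains points
$u,v$ with $u+v\in\Gamma$ and $(\pi(u),\pi(v))\in G_i$.
\end{enumerate}
\end{thm}

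\begin{proof}
Note first that a free analytic set $A$ is contained in a free Borel set.
Indeed, let $N(\cdot)$ denote the set of neighbors in a graph $G_i$ that has
no edge in $A$. By Lusin's separation theorem, there is a Borel set
$A_1\supseteq A$ that misses $N(A)$. Then $A$ misses $N(A_1)$, so there is a
Borel set $A_2\supseteq A$ that misses $N(A_1)$. The set $A_1\cap A_2$ is
free.

Choose words $s_k\in\{0,1\}^k$ and indices $i(k)$, for $k\ge0$, such that
for every word $s$ and every $i$, some $s_k$ with $i(k)=i$ extends $s$. Call
a set $H$ of maps $\{0,1\}^k\to X$ \emph{negligible} if there is a countable
union $M$ of free Borel sets such that each $h\in H$ takes at least one
value in $M$. Countable unions of negligible sets are negligible. Define
$$
 H^+=\{h:\{0,1\}^{k+1}\to X\ :\ h(\cdot\,0),\,h(\cdot\,1)\in H,\
 (h(s_k0),h(s_k1))\in G_{i(k)}\}.
$$
If $H$ is Borel and $H^+$ is negligible, then $H$ is negligible. To see
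this, let $M$ be a witness for $H^+$. The analytic set
$$
 \{h(s_k):h\in H\mbox{ takes no value in }M\}
$$
contains no edge of $G_{i(k)}$. Adding to $M$ a free Borel set that contains
it gives a witness for $H$.

By assumption, $H_0=X$ is not negligible. Using countable decompositions, we
can therefore choose nonnegligible Borel sets $H_{k+1}\subseteq H_k^+$ with
two properties. First, each set $\{h(s):h\in H_{k+1}\}$ has diameter at most
$2^{-k}$ in a fixed complete metric. Second, the pairs $(h(s_k0),h(s_k1))$
with $h\in H_{k+1}$ all lie in one closed set $F_k\subseteq G_{i(k)}$.

For $u\in\Omega$, the nonempty sets $\{h(u_1\cdots u_k):h\in H_k\}$ decrease
with $k$. Let $\pi(u)$ be the common point of their closures. Then $\pi$ is
continuous. If $m>k$, $h\in H_m$ and $t\in\{0,1\}^{m-k-1}$, then
$h(\cdot\,t)\in H_{k+1}$, so that $(h(s_k0t),h(s_k1t))\in F_k$. Letting
$m\to\infty$, we find
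\begin{equation}
\label{eq:edge}
 (\pi(s_k0w),\pi(s_k1w))\in G_{i(k)}\qquad\mbox{for all }k\ge0,\ w\in\Omega.
\end{equation}
By induction on $m$, two sequences that agree beyond coordinate $m$ are
joined by a path with edges $\{s_k0w,s_k1w\}$, $k<m$. This proves (a).

For (b), a nonmeager Borel set is comeager in the cylinder given by some
word $s$. Choose $k$ with $i(k)=i$ such that $s_k$ extends $s$. For comeager
many $w$, both $s_k0w$ and $s_k1w$ belong to the set, and \eqref{eq:edge}
applies.
\end{proof}

\end{document}
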